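# Exponential Lower Bounds for Locally and Globally Optimizing Strategy Improvement Under Every Sound Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

*We show that the exponential behaviour of strategy improvement on parity games cannot be cured by exchanging the valuation. By a valuation we mean an arbitrary ranking of the nodes that is determined by the current strategy subgame. It is sound if every improvement policy terminates with a strategy that wins wherever winning is possible. First, we describe a graph structure that leaves a valuation almost no freedom. Second, we turn any game with a sink into polynomially many games of linear size such that every sound valuation, on at least one of them, reproduces the Vöge–Jurdziński order for all admissible strategies of the original game. Consequently, the locally and the globally optimizing policy require $2^{\Omega(n)}$ iterations on games with $n$ nodes under every sound valuation, and in expectation if a sound valuation is drawn at random before the run. If the value of a node depends only on the choices reachable from it, the deterministic bound already holds when a single policy solves all games.*

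## 1. Introduction

In a parity game, two players move a token through a directed graph whose nodes carry priorities. The highest priority seen infinitely often decides who wins. These games are the combinatorial core of model checking for the modal $\mu$-calculus and of several problems on tree automata [8].

Parity games can be solved in quasi-polynomial time [4], and recent preprints give polynomial bounds with large exponents (see Comin [5] and the work cited there). Strategy improvement is a much simpler method that usually needs very few iterations. It has two parameters: a *valuation*, which tells us which changes to the current strategy are improvements, and a *policy*, which selects among them. The standard valuation is due to Vöge and Jurdziński [16].

Friedmann [10, 11] proved that with this valuation the locally optimizing policy, and also the globally optimizing policy of Schewe [15], can need exponentially many iterations. Later work has treated further policies, such as those of Cunningham [2] and Zadeh [6], and whole classes of policies [7]. These results vary the policy and keep the valuation.

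This leaves a gap. In Friedmann's games every strategy loses from every node. The algorithm spends all its time optimizing paths to a sink, according to an order that is no part of the problem. The lower bounds could therefore be artefacts of that order, and Friedmann [10] suggested that more than the policy might have to change. The closest earlier result we know is due to Ohlmann [13]: the small universal trees behind the quasi-polynomial algorithms do not yield a valuation fit for strategy improvement. Koh and Loho [12] avoid this obstacle by carrying node labels from one iteration to the next.

In this paper we show that the Vöge–Jurdziński order is unavoidable. We allow any valuation that is a function of the current strategy subgame. It need not be monotone, defined by plays, or even computable. We only assume that it is *sound*: every policy terminates, and the final strategy wins wherever player 0 can win.

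Given a game $G$ with a sink, we construct polynomially many games of linear size. On one of them, the valuation ranks the nodes exactly as the Vöge–Jurdziński valuation does in $G$, simultaneously for all admissible strategies (Theorem 9). Whole runs are thus reproduced step by step, so lower bounds transfer *for a prescribed policy*. In particular:

- Both standard policies need $2^{\Omega(n)}$ iterations under every sound valuation (Theorem 10). The same holds in expectation when a sound valuation is drawn at random before the run (Corollary 11).
- The locally optimizing policy remains exponential if the valuation has a finite internal state, provided it is sound from every initial state and we may choose that state (Corollary 12).
- If the value of a node depends only on the choices reachable from it, soundness can be replaced by the assumption that *some* policy solves all games (Theorem 13). Other policies may then cycle.

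The set of improving edges is also reproduced when the valuation is replaced by an arbitrary objective function on strategies whose local optima are winning in every subgame (Theorem 8). In all these statements the hard game may depend on the valuation, or on its distribution.

The construction borrows reverse edges and node potentials from the theory of minimum cost flows [1]. It uses the familiar reading of valuations as shortest path distances [3]. The exponential runs that we transfer are those of [11].

Section 2 fixes notation, and Section 3 defines strategy improvement for general valuations. Section 4 presents the structure that constrains a valuation. Section 5 assembles six copies of it and proves the lower bounds. The proof of Theorem 13 is in the appendix.

## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\pi)$ consists of a finite directed graph $(V,E)$ in which every node has a successor, a partition of $V$ into the nodes $V_0$ and $V_1$ of players 0 and 1, and a priority function $\pi:V\to\mathbb N$. The owner of the current node chooses the next one. Player 0 wins a play if the highest priority occurring infinitely often is even. We write $vEu$ for $(v,u)\in E$.

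A *strategy* is always a positional strategy of player 0, that is, a map $\sigma:V_0\to V$ with $vE\sigma(v)$. We identify it with its set of edges and write $\sigma[v\mapsto u]$ for the result of redirecting $v$ to $u$. A *subgame* arises by deleting edges of player 0 so that every node keeps a successor. The *strategy subgame* $G|_\sigma$ keeps only those edges of player 0 that belong to $\sigma$.

Cycles are simple, and a cycle is *even* or *odd* according to its highest priority. We say that $\sigma$ *loses from* $v$ if an odd cycle is reachable from $v$ in $G|_\sigma$, and that it *wins from* $v$ otherwise. By positional determinacy [8], the winning region $W_0$ of player 0 consists of the nodes from which some strategy wins.

Priorities are assumed to be distinct. In our constructions we nevertheless give several nodes the same priority. The nodes are then understood to be sorted by priority, with ties broken arbitrarily, and renumbered with increasing numbers of the same parities. This does not change the parity of any cycle.

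## 3. Strategy Improvement

A *valuation* $\Xi$ assigns to every strategy subgame $G|_\sigma$ a map $\Xi_\sigma$ from its nodes to a totally ordered set. The map may depend on all of $G|_\sigma$, including node names and numerical priorities. It may not depend on the edges that were deleted.

An edge $(v,u)$ of player 0 is *improving* for $\sigma$ if $\Xi_\sigma(\sigma(v))<\Xi_\sigma(u)$. Passing from $\sigma$ to $\sigma[v\mapsto u]$ is then an *improving switch*. The *improvement arena* is the subgame in which player 0 has the edges of $\sigma$ and the improving edges. An *improvement policy* selects a strategy of this arena other than $\sigma$.

---

**Algorithm 1** Strategy Iteration

1: $\sigma\leftarrow$ an initial strategy
2: **while** some edge is improving for $\sigma$ **do**
3: $\quad\sigma\leftarrow$ the strategy selected by the policy
4: **end while**
5: **return** $\sigma$ and the set of nodes from which it wins

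---

The *locally optimizing policy* redirects every node that has an improving edge to a successor of maximal value. The *globally optimizing policy* selects a strategy of the improvement arena that has no improving edge within that arena.

A valuation is *correct* if, in every game, every strategy without improving edges wins from all of $W_0$. It is *sound* if, in addition, no sequence of improving switches returns to its starting point. Both properties are necessary for Algorithm 1 to solve all games with every policy and every initial strategy. The valuations of Vöge and Jurdziński [16] and of Puri [14] are sound.

Most of our proof does not need values at all. A *scheme* on a game $U$ assigns to every strategy $\sigma$ a set $\mathcal E(\sigma)$ of edges of player 0 outside $\sigma$, again called improving. It is *correct* if the following holds for every subgame $H$ of $U$ and every strategy $\sigma$ of $H$: if $\mathcal E(\sigma)$ contains no edge of $H$, then $\sigma$ wins from the whole winning region of player 0 in $H$. It is *sound* if, in addition, improving switches never form a cycle.

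Since $H|_\sigma=U|_\sigma$, a correct or sound valuation induces a correct or sound scheme on every game. Likewise, an objective function on strategies gives a sound scheme if, in every subgame, all its local optima win from the whole winning region. We use correctness only in the following form.

**Lemma 1.** *Let $\mathcal E$ be a correct scheme. If $\sigma$ loses from $v$ and $\rho$ wins from $v$, then $\mathcal E(\sigma)$ contains an edge of $\rho$.*

*Proof.* Apply correctness to the subgame in which player 0 has the edges of $\sigma$ and $\rho$. □

Next we recall the Vöge–Jurdziński valuation in the case that matters for lower bounds. A *sink* is a node $\top\in V_1$ of priority 1 whose only successor is $\top$, in a game whose other priorities are at least 2. A strategy $\sigma$ is *admissible* if, in $G|_\sigma$, the sink is reachable from every node and all cycles except the loop at the sink are even.

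Put $w(\top)=0$ and $w(u)=(-2)^{\pi(u)}$ for $u\ne\top$, and add up weights along paths and cycles. Different sets of non-sink nodes have different weights. A cycle other than the loop is even if and only if its weight is positive.

For admissible $\sigma$, let $y_\sigma(u)$ be the least weight of a path from $u$ to $\top$ in $G|_\sigma$. For $u\neq\top$ we have

$$y_\sigma(u)=w(u)+\min\{y_\sigma(u')\mid (u,u')\text{ is an edge of }G|_\sigma\}.\tag{1}$$

The Vöge–Jurdziński valuation of an admissible strategy orders the nodes as $y_\sigma$ does [11, Section 5]. We call an edge $(v,u)$ of player 0 *VJ-improving* if $y_\sigma(\sigma(v))<y_\sigma(u)$. The following facts are standard.

**Lemma 2.** *Let $\sigma$ be admissible.*

1. *The map $y_\sigma$ is injective.*
2. *Suppose that $G|_\rho$ has no odd cycle except the loop at the sink, and that no edge of $\rho$ is VJ-improving for $\sigma$. Then $\rho$ is admissible and $y_\rho\le y_\sigma$. Moreover, $y_\rho(v)<y_\sigma(v)$ whenever $\rho(v)\neq\sigma(v)$.*

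*Proof.* (1) If $y_\sigma(u)=y_\sigma(v)$, then optimal paths from $u$ and from $v$ have the same nodes. So $v$ lies on the path from $u$, and the suffix starting at $v$ is optimal as well. This suffix must contain $u$, so $u=v$.

(2) Every $u\ne\top$ has an edge $(u,u')$ in $G|_\rho$ with $y_\sigma(u)\ge w(u)+y_\sigma(u')$. By part 1, the inequality is strict if $u\in V_0$ and $\rho(u)\ne\sigma(u)$. These edges form no cycle, since its weight would not be positive. Following them from $u$ therefore leads to $\top$, and summing the inequalities proves the claim. □

**Theorem 3** (Friedmann [11, Sections 5–8])**.** *For each of the two policies above there are games with a sink and $O(n)$ nodes, and initial strategies, on which strategy iteration with the Vöge–Jurdziński valuation takes $2^{\Omega(n)}$ iterations. All strategies in the improvement arenas of these runs are admissible. For the locally optimizing policy, the games can be chosen with $O(n)$ edges.*

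By Lemma 2, each of these arenas has exactly one strategy without a VJ-improving edge in the arena, and this strategy maximizes $y$. Our definition of the globally optimizing policy thus agrees with that of [11] on these games.

## 4. Critical Graphs

A correct scheme must recommend an edge whenever that edge is the only acceptable step towards a winning strategy. We exploit this by giving player 0 the option of walking *backwards* along the edges of a game, with the effect of each priority inverted.

Used alone, a backward edge closes a short odd cycle. Used together with a VJ-improving edge, backward edges complete a winning strategy. So a scheme that never recommends closing a short odd cycle has to recommend every VJ-improving edge.

Let $G$ be a game with a sink. The *block* of $G$ is defined in Figure 1. The nodes $a_u$ and $e_u$ exist for all $u\in V$. The nodes $f_u$, $c_u$ and $r_u$ exist for $u\ne\top$, and $d_u$ exists for $u\in V_1\setminus\{\top\}$.

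| Node | Player | Priority | Successors |
|---|---|---|---|
| $a_u$ | 1 | $1$ | $e_u$, $h$ |
| $e_u$ | 0 | $1$ | forward: $f_u$ if $u\neq\top$, the exit if $u=\top$; back: all $c_t$ with $tEu$, $t\ne\top$ |
| $f_u$ | 1 | $2\pi(u)$ if $\pi(u)$ is even, else $2\pi(u)+1$ | $c_u$, $h$ |
| $c_u$ | 0 | $1$ | forward: all $a_v$ with $uEv$ if $u\in V_0$, and $d_u$ if $u\in V_1$; back: $r_u$ |
| $d_u$ | 1 | $1$ | all $a_v$ with $uEv$ |
| $r_u$ | 1 | $2\pi(u)+1$ if $\pi(u)$ is even, else $2\pi(u)$ | $e_u$ |
| $h$ | 1 | $2\max\pi+2$ | all $e_u$ and all $c_u$ |

**Figure 1. The Block of a Game**

We call the nodes $e_u$ and $c_u$ *junctions*, the node $e_\top$ the *exit junction*, and $h$ the *hub*. The exit is a node of the surrounding game. That game may add further edges leaving the block, but only at junctions. The hub has the highest priority in the block, so every cycle of the block through it is even.

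```
a_u ---> (e_u) ---> f_u ---> (c_u) ---> a_v ---> (e_v)
           ^                  | ^                  |
           +------ r_u <------+ +------------------+
```

**Figure 2. A Node $u\in V_0$ and an Edge $(u,v)$, Without the Hub**

A *link* is a pair of junctions $(e_u,c_u)$, or a pair $(c_t,e_u)$ with $tEu$. Each link $(p,q)$ has a forward path from $p$ to $q$ and a *back edge* at $q$ that leads back to $p$, through $r_u$ in the first case. Together they form the *short cycle* of the link. Its highest priority is $2\pi(u)+1$ or $1$, so it is odd. A link is *active* under a strategy if $p$ uses the first edge of the forward path.

For a strategy $\sigma$ of $G$, let $\hat\sigma$ be the strategy on the block that uses only forward edges and maps $c_u$ to $a_{\sigma(u)}$ for $u\in V_0$. The cycles of the block under $\hat\sigma$ that avoid the hub correspond to the cycles of $G|_\sigma$ other than the loop at the sink. Corresponding cycles have the same parity.

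**Lemma 4.** *Let $U$ be a game containing the block of $G$, and let $\mathcal E$ be a correct scheme on $U$. Let $\kappa$ be a strategy that agrees with $\hat\sigma$ on the block. Suppose that $\mathcal E(\kappa)$ contains no back edge of an active link of the block.*

1. *$G|_\sigma$ has no odd cycle except the loop at the sink.*
2. *If $\sigma$ is admissible and $\kappa$ loses from $h$, then $(c_v,a_u)\in\mathcal E(\kappa)$ for every edge $(v,u)$ that is VJ-improving for $\sigma$.*

*Proof.* (1) Suppose that $D$ is another odd cycle, and let $t$ be its node of highest priority. Then $\kappa$ loses from $e_t$. Change $\kappa$ by using the back edges of all links along $D$; these links are active. From $e_t$ the play now runs around a single cycle. Its highest priority is that of $r_t$, namely $2\pi(t)$, so the new strategy wins from $e_t$. By Lemma 1, one of these back edges is improving, a contradiction.

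(2) Write $y=y_\sigma$, and let $v=u_0,u_1,\dots,u_k=\top$ be an optimal path in $G|_\sigma$. The links along the sequence

$$c_{u_0},\ e_{u_1},\ c_{u_1},\ \dots,\ c_{u_{k-1}},\ e_{u_k}$$

are active. Obtain $\rho$ from $\kappa$ by using their back edges and redirecting $c_v$ to $a_u$. We show that $\rho$ wins from $h$. By Lemma 1, one of the new edges is then improving, and by hypothesis it can only be $(c_v,a_u)$.

The exit junction uses a back edge, so no play under $\rho$ leaves the block. It remains to show that every cycle $C$ of the block under $\rho$ that avoids the hub is even.

After a back edge, the play is forced backwards to $c_v$ and then takes $(c_v,a_u)$. Hence, if $C$ does not contain $(c_v,a_u)$, it uses only edges of $\hat\sigma$ at junctions. It is then even because $\sigma$ is admissible.

Suppose that $C$ contains $(c_v,a_u)$. Define weights by $\omega(f_t)=w(t)$, $\omega(r_t)=-w(t)$, and $\omega=0$ elsewhere. Define a potential by

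$$\varphi(a_t)=\varphi(e_t)=\varphi(f_t)=y(t),\qquad \varphi(c_t)=\varphi(d_t)=\varphi(r_t)=y(t)-w(t).$$

For an edge $(s,s')$ available under $\rho$ that avoids the hub, consider the slack $\omega(s)+\varphi(s')-\varphi(s)$.

- Edges between two nodes with the same index $t$ of the forms $(a_t,e_t)$, $(e_t,f_t)$, $(f_t,c_t)$, $(c_t,d_t)$, $(c_t,r_t)$ and $(r_t,e_t)$ have slack $0$ by definition.
- The edges $(c_t,a_{\sigma(t)})$ and $(d_t,a_{t'})$ have nonnegative slack by (1).
- The back edges $(e_{u_i},c_{u_{i-1}})$ have slack $0$, since the path is optimal.
- The edge $(c_v,a_u)$ has slack $y(u)-y(\sigma(v))>0$.

The potentials cancel along $C$, so the $\omega$-weight of $C$ is positive.

The cycle cannot contain both $f_t$ and $r_t$. Indeed, $r_t$ is entered only if $t=u_i$ with $0<i<k$, and then $e_t$ uses a back edge, so $f_t$ is not entered. The nonzero weights on $C$ are therefore distinct powers of two with signs, and the one of largest absolute value is positive. By Figure 1, the node carrying it has the highest priority on $C$, and that priority is even. □

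## 5. Exponential Lower Bound

Lemma 4 leaves a scheme one way out: it may recommend closing a short cycle. This is not unreasonable. The Vöge–Jurdziński valuation itself does so if it prefers the new odd cycle to the one in which plays currently end. We therefore have to find an odd cycle that the given scheme never gives up for a short cycle of the block.

To do so we let two halves of a game take turns. A short cycle closed in one half can serve as the sink for the other half, and correctness then forces part of that other half back to its starting position. A sound scheme cannot repeat this forever. After the last turn, Lemma 4 applies.

Fix a game $G$ with a sink, $n$ nodes, $m$ edges and at least one admissible strategy. We first give it a canonical starting position. The game $G^+$ has a new sink $\bot$. The old sink receives an even priority above all others, and its loop is replaced by an edge to $\bot$. Every node of player 0 receives an additional edge to $\bot$, and $\sigma_\bot$ is the strategy that uses all these edges.

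Let $\sigma$ be admissible in $G$. We call a strategy of $G^+$ a *mixture* for $\sigma$ if it maps each $v\in V_0$ to $\sigma(v)$ or to $\bot$. Every mixture is admissible. Its cycles other than the loop are cycles of $G|_\sigma$, and a path of $G|_\sigma$ to the old sink can be followed until an edge to $\bot$ is met. In particular, $\sigma_\bot$ is admissible.

On $V$, the values $y_\sigma$ in $G^+$ are those in $G$ plus a constant. An edge of $G$ is therefore VJ-improving for $\sigma$ in $G$ if and only if it is so in $G^+$.

The game $\mathcal U(G)$ consists of six blocks of $G^+$, arranged in two *rings* of three, and a *gate* $g$. The gate belongs to player 0 and has an even priority above all others. Figure 3 lists the connecting edges.

| Node | Successors added to Figure 1 |
|---|---|
| exit junction of a block | its exit is the hub of the next block in the same ring |
| every other junction | $g$ |
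| $g$ | all junctions |

**Figure 3. The Game $\mathcal U(G)$**

The edges in the first two rows are called *idle*. Every junction has exactly one idle edge.

A *frame* is a subgame of $\mathcal U(G)$ obtained as follows. Choose a *working ring* and a block $B$ in it. In $B$, keep only the forward edges of player 0, and omit those representing the edges from $V_0$ to $\bot$. Outside $B$, keep one edge at each node of player 0, chosen in three steps:

1. Take $\hat\sigma_\bot$ on the working ring and the idle edges on the other ring.
2. In the other ring, close one short cycle. Let $g$ move to a junction of that ring, and give this junction any one of its edges.
3. Redirect at most two junctions of the working ring outside $B$.

Given a frame and a strategy $\sigma$ of $G^+$, let $\kappa_\sigma$ be the strategy that equals $\hat\sigma$ on $B$ and uses the edges of the frame elsewhere. The strategies of the frame are exactly the $\kappa_\sigma$ for strategies $\sigma$ of $G$. Counting the choices gives the following.

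**Corollary 5.** *The game $\mathcal U(G)$ has $O(n)$ nodes, $O(m)$ edges and $O(m^4)$ frames.*

We call a strategy of $\mathcal U(G)$ *locked* if it satisfies two conditions:

1. In each ring exactly one junction uses a back edge, and the link of this edge is active. Thus each ring contains one closed short cycle.
2. The junction to which $g$ moves does not itself move to $g$.

Locked strategies clearly exist.

**Lemma 6.** *Under a locked strategy, every junction that does not move to $g$ reaches the closed short cycle of its ring without leaving the ring. In particular, a locked strategy loses from $g$.*

*Proof.* A junction using a back edge lies on that cycle. After any forward edge, player 1 can reach a hub of the ring. From a hub he can reach every junction of its block. If the block does not contain the cycle, its exit junction uses no back edge and so leads to the next hub. □

From now on, *reachable* means reachable by one or more improving switches.

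**Lemma 7.** *For every sound scheme on $\mathcal U(G)$ there are a locked strategy $\beta$ and a frame, with block $B$, such that:*

1. *No locked strategy is reachable from $\beta$.*
2. *$\kappa_{\sigma_\bot}$ is reachable from $\beta$.*
3. *For every strategy $\sigma$ of $G^+$, the strategy $\kappa_\sigma$ loses from the hub of $B$, and switching to the back edge of an active link of $B$ makes it locked.*

*Proof.* Improving switches form a finite acyclic graph, so some locked strategy $\beta$ satisfies claim 1.

*Step 1: $\beta$ is almost idle.* We claim that every junction $q$ other than $\beta(g)$ and the four junctions on the two closed short cycles uses its idle edge. An exit junction has no other option, since it does not use a back edge.

So let $q$ be any other such junction, and suppose $\beta(q)\ne g$. The strategy $\beta[g\mapsto q][q\mapsto g]$ wins from $g$, whereas $\beta$ loses from $g$. By Lemma 1, one of the edges $(g,q)$ and $(q,g)$ is improving for $\beta$. Either switch results in a locked strategy, contrary to claim 1.

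*Step 2: one short cycle opens.* Let the working ring be the ring that does not contain $\beta(g)$, and let $(p,q)$ be the link of its closed short cycle. Obtain $\beta_1$ from $\beta$ by switching $q$ to its idle edge. By Step 1, $p$ is the only junction of the working ring that is not idle under $\beta_1$.

We claim that $\beta_1[g\mapsto q]$ wins from $g$. Plays from $g$ visit only $g$ and the working ring. A cycle that avoids $g$ and the hubs uses no idle edge and passes through at least two junctions, so there is no such cycle. All other cycles are even.

By Lemma 1, either $(g,q)$ or the idle edge of $q$ is improving for $\beta$. Since $\beta[g\mapsto q]$ is locked, it is the idle edge. Hence $\beta_1$ is reachable from $\beta$.

*Step 3: one block returns to the start.* Call the edges of $\hat\sigma_\bot$ on the three blocks of the working ring the *target edges*. A strategy that uses all of them wins from the hubs of this ring. Indeed, plays stay in the ring, cycles through a hub are even, and $\sigma_\bot$ is admissible.

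Under $\beta_1$, the three exit junctions of the ring already use their target edges, and at least two junctions of the ring move to $g$. Consider any strategy obtained from $\beta_1$ by switching to target edges, in which some junction of the ring still moves to $g$. From any hub of the ring, player 1 can reach this junction, then $g$, and then, by Lemma 6, the closed short cycle of the other ring. The strategy therefore loses from these hubs. By Lemma 1, another target edge is improving.

Apply such switches until exactly one junction $z$ of the working ring moves to $g$. All junctions of the ring except $z$ and possibly $p$ now use their target edges. Choose a block $B$ of the ring that contains neither $z$ nor $p$. By Step 1, the edges used outside $B$ are those of a frame, and the strategy we have reached is $\kappa_{\sigma_\bot}$. This proves claim 2.

Under every $\kappa_\sigma$, player 1 can still go from the hub of $B$ through $z$ and $g$ to the short cycle of the other ring. Moreover, no junction of the working ring uses a back edge, while $g$ and the other ring are as under $\beta$. Switching to the back edge of an active link of $B$ therefore gives a locked strategy. This proves claim 3. □

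**Theorem 8.** *For every sound scheme $\mathcal E$ on $\mathcal U(G)$ there is a frame such that, for every admissible strategy $\sigma$ of $G$ and every edge $(v,u)$ of player 0 in $G$,*

$$(c_v,a_u)\in\mathcal E(\kappa_\sigma)\iff (v,u)\text{ is VJ-improving for }\sigma .$$

*Here $c_v$ and $a_u$ are the nodes of the block $B$ of the frame.*

*Proof.* Take $\beta$ and the frame from Lemma 7. Call a strategy $\rho$ of $G^+$ *good* if $\kappa_\rho$ is reachable from $\beta$. For good $\rho$, claims 1 and 3 of that lemma show that no back edge of an active link of $B$ is improving for $\kappa_\rho$. So Lemma 4 applies to $\kappa_\rho$. In particular, if $\rho$ is good and admissible, then every VJ-improving edge gives an improving edge for $\kappa_\rho$, and switching it leads to a good strategy.

Let $\sigma$ be admissible in $G$, and let $\rho\ne\sigma$ be a mixture for $\sigma$. Choose $v$ with $\rho(v)=\bot$. In $G^+$ we have $y_\rho(v)=w(v)<y_\sigma(v)$, because every path to $\bot$ under $\sigma$ passes the old sink. By Lemma 2, some edge of $\sigma$ is therefore VJ-improving for $\rho$. Switching it gives a mixture closer to $\sigma$. Since $\sigma_\bot$ is good, induction shows that $\sigma$ is good. This proves the implication from right to left.

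Conversely, suppose that $(c_v,a_u)\in\mathcal E(\kappa_\sigma)$ although $(v,u)$ is not VJ-improving. Then $\rho=\sigma[v\mapsto u]$ is good. By Lemma 4, it has no odd cycle except the loop at the sink. By Lemma 2, it is admissible and $y_\rho(v)<y_\sigma(v)$.

Applying Lemma 2 with the roles exchanged shows that $(v,\sigma(v))$ is VJ-improving for $\rho$. Hence the switch from $\kappa_\rho$ back to $\kappa_\sigma$ is improving too, contrary to soundness. □

For valuations we can recover the whole order. A *copy* of $G$ is a game $H$ with nodes $a_u$ for $u\in V$ and nodes $c_v$ of player 0 for $v\in V_0$. The successors of $c_v$ are the $a_u$ with $vEu$, and every other node of player 0 has a single successor. Each strategy $\sigma$ of $G$ then corresponds to a strategy $\sigma^H$ of $H$.

A valuation $\Xi$ is *faithful* on $H$ if, for all admissible $\sigma$ and all $u,v\in V$,

$$\Xi_{\sigma^H}(a_u)<\Xi_{\sigma^H}(a_v)\iff y_\sigma(u)<y_\sigma(v).$$

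**Theorem 9.** *From $G$ one can compute in polynomial time a list of $O(n^8)$ copies, each with $O(n)$ nodes and $O(m)$ edges, such that every sound valuation is faithful on at least one of them.*

*Proof.* Obtain $G^\circ$ from $G$ by adding a *probe* $u^\circ$ for each $u\in V$. This is a node of player 0 with a new priority above 1, no incoming edges, and an edge to every node of $V$. Extend each admissible strategy $\sigma$ by $\sigma(u^\circ)=u$. It remains admissible, and its values on $V$ do not change.

Apply Theorem 8 to $G^\circ$ and the scheme induced by $\Xi$. In the resulting frame, the edge $(c_{u^\circ},a_v)$ is improving for $\kappa_\sigma$ if and only if $y_\sigma(u)<y_\sigma(v)$. By definition, it is improving if and only if $\Xi_{\kappa_\sigma}(a_u)<\Xi_{\kappa_\sigma}(a_v)$.

Now delete from every frame the edges $(c_{u^\circ},a_v)$ of $B$ with $v\ne u$. This yields copies of $G$ and does not alter the strategy subgames just considered. Their number is $O(n^8)$ by Corollary 5. Each has $O(n)$ nodes. Apart from the $O(m)$ edges representing edges of $G$, only $O(n)$ edges remain. □

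On a faithful copy, the improving edges, the order of the successors and the improvement arenas of admissible strategies are those of $G$. A policy that decides on the basis of these data therefore has the same runs in both games, as long as it meets only admissible strategies. This also holds if the policy is randomized or consults its history.

**Theorem 10.** *Let $\Xi$ be a sound valuation. For both the locally and the globally optimizing policy there are games with $O(n)$ nodes, and initial strategies, on which strategy iteration with $\Xi$ takes $2^{\Omega(n)}$ iterations. For the locally optimizing policy, the games have $O(n)$ edges.*

*Proof.* Take a game $G$ and a run $\sigma_0,\sigma_1,\dots$ from Theorem 3, and a copy $H$ from Theorem 9 on which $\Xi$ is faithful. Start from $\sigma_0^H$. At $\sigma_i^H$, the best successors and the improvement arena correspond to those at $\sigma_i$. All strategies of that arena are admissible, so their improving edges correspond as well. With either policy, the next strategy is therefore $\sigma_{i+1}^H$. □

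Ties among the priorities of the nodes $a_u$ may be broken in any way. If the run in $G$ starts by choosing the successors of greatest reward, as in [10], we can therefore arrange the same for $H$.

The list in Theorem 9 is short and does not depend on the valuation. So it does not help to keep the valuation secret.

**Corollary 11.** *Suppose that a sound valuation is drawn before the run from a distribution that does not depend on the game. For both policies there are games with $O(n)$ nodes, and initial strategies, for which the expected number of iterations is $2^{\Omega(n)}$.*

*Proof.* For some copy in the list, the valuation is faithful with probability $\Omega(n^{-8})$. □

A *valuation with state* may also depend on an element of a finite set that is determined by the number of nodes. In every iteration, the state is updated as a function of the old state and the old and new strategy subgames.

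**Corollary 12.** *Suppose that, for a valuation with state, every sequence of iterations in every game, from every initial strategy and state, ends with a strategy that wins from all of $W_0$. Then there are games with $O(n)$ nodes and edges, initial strategies and initial states for which the locally optimizing policy takes $2^{\Omega(n)}$ iterations.*

*Proof.* Take $G$ from Theorem 3 and repeat the argument on $\mathcal U(G^\circ)$ with pairs of a strategy and a state. A pair is locked if its strategy is, and reachability refers to arbitrary iterations. Lemma 1 holds at every pair, and the graph of pairs is finite and acyclic.

Lemma 7 and the first two paragraphs of the proof of Theorem 8 use nothing else. They show that, for every admissible $\sigma$, some pair with strategy $\kappa_\sigma$ is reachable from $\beta$. They also show that at every such reachable pair, all VJ-improving edges give improving edges. Applied to the probes, this determines the order of the nodes $a_u$ with $u\in V$, since $y_\sigma$ is injective.

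Pass to the copy as in Theorem 9, and start from a reachable pair belonging to the initial strategy of Theorem 3. Every iteration leads to another reachable pair, so the run follows that of Theorem 3. □

Finally, call a valuation *local* if $\Xi_\sigma(v)=\Xi_\rho(v)$ whenever the strategies $\sigma$ and $\rho$ of a game agree on all nodes of player 0 that $v$ reaches in $G|_\sigma$. Every valuation defined by the plays starting in a node is local. For these valuations we need not assume that all policies terminate.

**Theorem 13.** *Let $\Xi$ be a local valuation. Suppose that some policy, in every game and from every initial strategy, terminates with a strategy that wins from all of $W_0$. Then every game with a sink, $n$ nodes and $m$ edges has a copy with $O(n)$ nodes and $O(m)$ edges on which $\Xi$ is faithful. In particular, the conclusion of Theorem 10 holds for $\Xi$.*

The proof is given in the appendix.

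## 6. Conclusion

The comparison of paths introduced by Vöge and Jurdziński may look like one design choice among many. Theorem 9 shows that soundness forces it on suitable copies of every game with a sink. Any lower bound proved on such games, through admissible strategies and for a policy that uses only the order of values, therefore holds for all sound valuations.

Replacing each priority $p$ by the weight $(-2)^p$ makes exactly the even cycles positive. The lower bounds thus also hold for valuations on mean payoff games that are only required to decide where the value is positive.

Our results have three limits. First, they do not cover every policy, and they cannot: a policy that knows an optimal strategy needs only linearly many iterations [11, Lemma 4.3]. Second, we reproduce the order of the values, so policies that use numerical gains are not covered automatically. Third, the valuation must not see the unused edges of the game, and its soundness must not depend on how its state was produced. The labels of Koh and Loho [12] fall outside this framework, and so do the recorded snares of Fearnley [9].

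The third limit lends some support to the proposal in [10] to let the algorithm remember parts of the game. We leave open whether a valuation without state that is not local, and that cycles under some policies, can make the locally optimizing policy polynomial.

## A. Appendix

*Proof of Theorem 13.* The hypothesis has two consequences. The valuation is correct, because a strategy without improving edges is returned at once when it is the initial strategy. Also:

$(*)$ *The reverse of an improving switch is never improving.*

Otherwise every policy would alternate forever in the subgame that has just these two strategies.

Let $G$ be the given game, and let $G^\circ$ be the game with probes from the proof of Theorem 9. Take two blocks $B_1,B_2$ of $G^\circ$, with hubs $h_1,h_2$, and add the nodes of Figure 4 for $i=1,2$. The exit of $B_i$ is $g_i$. We call $B_i$ together with $g_i$, $s_i$ and $s_i'$ *side $i$*.

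| Node | Player | Priority | Successors |
|---|---|---|---|
| $g_i$ | 0 | $1$ | $h_i$, $s_{3-i}$ |
| $s_i$ | 1 | $2$ | $s_i'$ |
| $s_i'$ | 0 | $1$ | $h_i$, $s_i$ |

**Figure 4. Connecting Two Blocks**

Side $i$ is *closed* if $g_i$ and $s_i'$ move to $h_i$, and the strategy on $B_i$ arises from some $\hat\sigma$ by switching to the back edge of one active link. Such a strategy loses from $s_i'$, since the hub reaches the short cycle. Redirecting $s_i'$ to $s_i$ makes it win from $s_i'$. By Lemma 1, the values on a closed side therefore satisfy

$$\Xi(h_i)<\Xi(s_i).\tag{2}$$

No play leaves a closed side. By locality, the value of $s_i$ then depends only on the choices on side $i$. Among both sides and all their closed configurations, choose one that maximizes this value, and call the maximum $Z$. After renaming, we may assume that it is attained on side 2. Fix side 2 in this configuration.

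For an admissible strategy $\sigma$ of $G^\circ$, let $\kappa_\sigma$ extend this configuration by using $\hat\sigma$ on $B_1$, moving from $g_1$ to $s_2$, and moving from $s_1'$ to $h_1$. This strategy loses from $h_1$, since player 1 can reach the short cycle on side 2.

We show that no back edge of an active link of $B_1$ is improving for $\kappa_\sigma$. Let $\lambda$ arise from $\kappa_\sigma$ by switching a junction $q$ to such an edge. Under $\lambda[g_1\mapsto h_1]$ both sides are closed. By (2) and the choice of $Z$, the values under this strategy satisfy

$$\Xi(h_1)<\Xi(s_1)\le Z=\Xi(s_2).$$

Thus $(g_1,s_2)$ is improving for $\lambda[g_1\mapsto h_1]$. By $(*)$, the edge $(g_1,h_1)$ is not improving for $\lambda$.

Now $\lambda$ loses from $h_1$, while $\kappa_\sigma[g_1\mapsto h_1]$ wins from $h_1$ because $\sigma$ is admissible. These two strategies differ only at $g_1$ and $q$. By Lemma 1, the switch at $q$ from $\lambda$ back to $\kappa_\sigma$ is improving. By $(*)$, the back edge is not improving for $\kappa_\sigma$.

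Lemma 4 therefore applies to $\kappa_\sigma$. Let $\sigma$ be an admissible strategy of $G$, extended by $\sigma(u^\circ)=u$. Applied to the edges of the probes, the lemma shows that

$$y_\sigma(u)<y_\sigma(v)\implies\Xi_{\kappa_\sigma}(a_u)<\Xi_{\kappa_\sigma}(a_v)$$

for all $u,v\in V$. The converse follows because $y_\sigma$ is injective.

Deleting all edges of player 0 except those of the fixed choices and those representing $G$ in $B_1$ leaves a copy with $O(n)$ nodes and $O(m)$ edges on which $\Xi$ is faithful. The proof of Theorem 10 now applies unchanged. □
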